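# A Short Convergence Proof for Hierarchical Distributed Optimization in Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent reinforcement learning (MARL), agents with private rewards can evaluate a common policy over a directed network by the primal-dual hierarchical gradient method (PD-H) of Ren and Haupt. The original proof of its linear convergence couples three delayed inequalities and estimates the largest root of a cubic. This paper gives a self-contained proof that reduces to one scalar inequality for the error in the gradient surrogates. Under the same assumptions, it also gives a larger step size and a faster rate. An example shows that the constants in the rate must depend on the conditioning of the mixing matrices, as they implicitly do in the original analysis.

## 1. Introduction

Policy evaluation in cooperative MARL leads to a saddle-point problem whose objective is an average over $N$ agents and $M$ samples. PD-H (Ren & Haupt, 2019) solves it over a directed network while reading one sample per iteration. The main theorem of that paper states that PD-H converges linearly for small step sizes. It adds that, for a spectral gap of order $1/N$, a step of order $1/\max\{M^2,N^2\}$ gives a rate $\sigma$ with $1-\sigma$ of order $1/\max\{MN^2,M^3\}$.

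The original proof diagonalizes the primal-dual operator and imports bounds on its eigenvalues and eigenvectors. It then bounds the optimality, consensus and tracking errors in terms of one another, and analyzes the characteristic polynomial of the resulting $3\times3$ matrix.

We follow a single quantity $E$, which measures how far the gradient surrogates are from the exact gradients. With step size $\gamma$ and network relaxation time $T$, the argument has three steps.

1. The exact iteration is a contraction, so the optimality gap and the surrogates are of order $E$.
2. Hence all recently used iterates lie within order $\gamma(M+T)E$ of the current averaged iterate.
3. Hence the surrogate error is of order $(1+T/M)\,\gamma(M+T)E$.

For small $\gamma$ this reads $E\le E/2+\text{const}$, which proves the theorem. The contraction in the first step comes from a difference of squares and needs no eigendecomposition.

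**Related Work** The closest analyses are those of Ren & Haupt (2019) and, for doubly stochastic mixing, Wai et al. (2018). Both build on Du et al. (2017). PD-H also has a journal version (Ren et al., 2021); our comparisons refer to the 2019 paper. Pu et al. (2018) analyze push-pull minimization through three coupled inequalities, and Sha et al. (2020) treat an asynchronous policy evaluation method through augmented graphs.

Several of our tools are borrowed. Closing a loop of estimates in a geometrically weighted maximum is the small-gain method of Nedić et al. (2017). Bounding stale gradients by recent steps is the device of Gürbüzbalaban et al. (2017). For centralized minimization, rates with $1-\sigma$ of order $1/M$ appear in Vanli et al. (2016) and, with a short proof, in Zhu et al. (2026). Lemma 2 measures the dual variable from its best response, as do Du & Hu (2019), and proves strong monotonicity in a weighted norm, as do Dirren et al. (2024). Lemma 1 is standard and is proved by Doeblin's argument. What we add is the choice of norm in Lemma 2 and the reduction of the whole analysis to the loop above.

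**Notation** We write $\|\cdot\|$ for the Euclidean and spectral norms. A *stack* is a tuple $a=(a_1,\dots,a_N)$ of vectors in $\mathbb R^d$, with mean and norm
$$\langle a\rangle:=\tfrac1N\sum_i a_i,\qquad |a|:=\Big(\tfrac1N\sum_i\|a_i\|^2\Big)^{1/2}.$$
An $N\times N$ matrix acts on stacks by $(Qa)_i=\sum_jQ_{ij}a_j$, so $|Qa|\le\|Q\|\,|a|$. For $\mathbf v\in\mathbb R^N$ and $q\in\mathbb R^d$, $\mathbf vq$ is the stack $(v_iq)_i$. The norm $|\cdot|$ of a pair is the sum of the norms of its components.

## 2. Problem Formulation

**Policy Evaluation** The agents observe a trajectory with feature vectors $\phi_1,\dots,\phi_{M+1}\in\mathbb R^d$. Only agent $i$ sees its reward $r_{p,i}$ for transition $p$. For a discount factor $\gamma_0$, put
$$A_p:=\phi_p(\phi_p-\gamma_0\phi_{p+1})^\top,\qquad D_p:=\phi_p\phi_p^\top,\qquad b_{p,i}:=r_{p,i}\phi_p,$$
and let $A,D,b_i$ be their averages over $p$. Given $\rho\ge0$, the task is to minimize the empirical mean squared projected Bellman error (EM-MSPBE)
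$$\tfrac12(A\theta-\langle b\rangle)^\top D^{-1}(A\theta-\langle b\rangle)+\tfrac\rho2\|\theta\|^2 .$$

**Primal-dual Formulation of EM-MSPBE** Up to an additive constant, this is the problem
$$\min_{\theta}\max_{w_1,\dots,w_N}\ \frac1{NM}\sum_{i,p}J_{i,p}(\theta,w_i),\tag{1}$$
where $J_{i,p}(\theta,w_i):=w_i^\top(A_p\theta-b_{p,i})-\frac12w_i^\top D_pw_i+\frac\rho2\|\theta\|^2$. The gradients are
$$\nabla_\theta J_{i,p}=\rho\theta+A_p^\top w_i,\qquad \nabla_wJ_{i,p}=A_p\theta-D_pw_i-b_{p,i}.$$
Define
$$H:=\rho I+A^\top D^{-1}A,\qquad \mu:=\lambda_{\min}(H),\qquad \Lambda:=\lambda_{\max}(H).$$
Under Assumption 2 below, $D$ and $H$ are positive definite. The unique saddle point of (1) is then given by $H\theta^*=A^\top D^{-1}\langle b\rangle$ and $Dw_i^*=A\theta^*-b_i$.

## 3. Algorithm and Analysis

PD-H uses four $N\times N$ mixing matrices $R_1,R_2,C_1,C_2$. We state it in terms of the averages of the stored gradients. Subtracting consecutive averages recovers the incremental updates (10)–(11) of Ren & Haupt (2019).

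**Algorithm 1** PD-H

**Input:** stacks $\theta^1,w^1$, step sizes $\gamma_1,\gamma_2>0$, and $\mathbf s^0=\mathbf g^0=0$.

**for** $k\ge1$ **do**

1. Select a sample $p_k$. Let $\tau_p^k$ be the last time $t\le k$ with $p_t=p$, or $0$ if there is none.
2. Each agent $i$ averages its stored gradients:
$$(\mathbf g_i^k,\mathbf d_i^k)=\frac1M\sum_{p:\,\tau_p^k\ge1}(\nabla_\theta J_{i,p},\nabla_wJ_{i,p})\big(\theta_i^{\tau_p^k},w_i^{\tau_p^k}\big).\tag{2}$$
3. The agents update
$$\mathbf s^k=C_1\mathbf s^{k-1}+C_2(\mathbf g^k-\mathbf g^{k-1}),\tag{3}$$
$$\theta^{k+1}=R_1\theta^k-\gamma_1R_2\mathbf s^k,\qquad w^{k+1}=w^k+\gamma_2\mathbf d^k.\tag{4}$$

**end for**

**Definition 3.1.** *The graph of a nonnegative matrix $Q$ has an edge $j\to i$ whenever $Q_{ij}>0$. A root is a vertex from which every vertex is reachable, or equivalently the root of a spanning tree.*

The four assumptions are those of Ren & Haupt (2019).

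**Assumption 1.** $k-\tau_p^k\le M$ for all $p$ and all $k\ge1$.

*Remark* 1. A delay bound that is a fixed multiple of $M$ only lengthens the window $I_k$ in Appendix C and changes the constants.

**Assumption 2.** $A$ and $D$ are invertible.

**Assumption 3.** The mixing matrices are nonnegative. $R_1,R_2$ are row stochastic and have a common left eigenvector for the eigenvalue $1$. $C_1,C_2$ are column stochastic. The diagonals of $R_1$ and $C_1$ are positive.

**Assumption 4.** The graphs of $R_1$ and $C_1^\top$ have a common root.

By Lemma 1, there are unique vectors $\mathbf u,\mathbf v$ with entries summing to $N$ such that $\mathbf u^\top R_1=\mathbf u^\top$ and $C_1\mathbf v=\mathbf v$. Thus $\mathbf u^\top R_2=\mathbf u^\top$ as well. For a stack $a$ and $l=1,2$, put
$$\bar a:=\frac1N\sum_iu_ia_i,\qquad r':=\frac{\mathbf u^\top\mathbf v}N,\qquad \tilde R_l:=R_l-\frac{\mathbf 1\mathbf u^\top}N,\qquad \tilde C_l:=C_l-\frac{\mathbf v\mathbf 1^\top}N .$$
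Lemma 1 also shows that $r'>0$ and that the spectral radii $\sigma_{R_1},\sigma_{C_1}$ of $\tilde R_1,\tilde C_1$ are less than $1$.

Fix any $T>1$ with $1-1/T>\max\{\sigma_{R_1},\sigma_{C_1}\}$. The conditioning of the data and of the network is measured by
$$L:=\max\Big\{1,\ \rho,\ \max_p\|A_p\|,\ \max_p\|D_p\|,\ \|D^{-1}\|,\ \frac1\mu\Big\},$$
$$\kappa:=\max\Big\{\frac1{r'},\ \frac{\|\mathbf u\|}{\sqrt N},\ \frac{\|\mathbf v\|}{\sqrt N},\ \|\tilde R_2\|,\ \|\tilde C_2\|,\ \sup_{j\ge0}\frac{\max\{\|\tilde R_1^j\|,\|\tilde C_1^j\|\}}{(1-1/T)^j}\Big\}.$$
These definitions add no assumption: $\kappa$ is finite because $\|Q^j\|^{1/j}$ tends to the spectral radius of $Q$.

**Theorem 1.** *Let Assumptions 1–4 hold, and take $\gamma_1=\gamma$ and $\gamma_2=\beta\gamma$ with $\beta:=8r'\Lambda/\lambda_{\min}(D)$. There is $c_0>0$, depending only on $L$ and $\kappa$, such that if*
$$0<\gamma\le\frac{c_0M}{(M+T)^2},\qquad \sigma:=1-\frac{\mu r'\gamma}4,\tag{5}$$
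*then $\sigma\in(0,1)$ and, from every initial point, as $k\to\infty$,*
$$\|\bar\theta^k-\theta^*\|^2+\frac{(r')^2}{\beta N}\sum_{i}\|w_i^k-w_i^*\|^2=\mathcal O(\sigma^{2k}),\qquad \frac1N\sum_i\|\theta_i^k-\bar\theta^k\|=\mathcal O(\sigma^k).\tag{6}$$
*In particular, suppose $\max\{\sigma_{R_1},\sigma_{C_1}\}=1-e/N$ with $e>0$, and take $T=2N/e$. There are $c_1,c_2>0$, depending only on $L,\kappa,e$, such that $\gamma=c_1/\max\{M^2,N^2\}$ satisfies (5) and gives*
$$\sigma\le1-\frac{c_2}{\max\{M^2,N^2\}}\le1-\frac{c_2}{\max\{MN^2,M^3\}}.\tag{7}$$

This contains both assertions of Theorem 1 of Ren & Haupt (2019), with the same $\beta$. Condition (5) even admits a step $M$ times larger than the one in (7), which improves their stated value of $1-\sigma$ by a factor $M^2$. The proof is in Appendices A–C.

*Remark* 2. The original statement does not say what the constants in its rate depend on, but its proof works with $\kappa=\mathcal O(1)$. Its inequality (23) and the next display use the spectral radii of $\tilde R_l,\tilde C_l$, which are at most $1$, as operator norms. Its final order count treats $\|\mathbf v\|/\sqrt N$, $\|R_2\|$ and $1/r'$ as bounded, through its constants $a_2$, $a_5$ and $\alpha$. Since $\|\mathbf u\|/\sqrt N\le\|R_2\|+\|\tilde R_2\|$, these conventions bound $\kappa$. When all four matrices are symmetric, $\kappa=1$.

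## 4. An Example

One could try to read the original rate as uniform over all networks with spectral gap $e/N$. That reading is false, even when $r'$ is bounded above and below. The example showing this is not used in the proof of Theorem 1.

Take $d=1$, $\phi_p=1$, $\gamma_0=1/2$, $\rho=1$, zero rewards and cyclic sampling. The network has $n$ leaders, two relays and $n$ followers, so $N=2n+2$. Define a row stochastic matrix $R$ as follows.

- Each leader gives weight $1/n$ to every leader.
- Each relay gives $1/N$ to itself, $1/N$ to one leader, and $1-2/N$ to the other relay.
- Each follower gives $1/2$ to itself and $1/2$ to the first relay.

Let $R_1=R$, $C_1=R^\top$ and $R_2=C_2=I$. Assumptions 1–4 hold. The matrix $R$ is block triangular, with eigenvalues in $\{1,\,0,\,1-1/N,\,-1+3/N,\,1/2\}$, and $\sigma_{R_1}=\sigma_{C_1}=1-1/N$. The vectors $\mathbf u=\mathbf v$ equal $N/n$ on the leaders and vanish elsewhere. Hence $r'=N/n\in(2,4]$ and $\beta=10r'\le40$.

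**Proposition 1.** *There is an absolute constant $c$ with the following property. For all large even $N$, all odd $M\le N$ and all $\gamma\in(0,1/40]$, there is an initial point from which the two errors in (6) are not both $\mathcal O(\sigma^k)$ for any $0<\sigma<1-cM/N^3$.*

If $M,N\to\infty$ with $M^2=o(N)$, then $M/N^3=o(1/\max\{MN^2,M^3\})$. So the dependence on $\kappa$ in (7) cannot be dropped. The proof is in Appendix D.

## A. Lemmata to Prove Theorem 1

The first lemma supplies the network facts used in Section 3.

**Lemma 1.** *Under Assumptions 3–4, $\mathbf u$ and $\mathbf v$ exist and are unique, $r'>0$, and $\sigma_{R_1},\sigma_{C_1}<1$.*

The second concerns the iteration with exact gradients. Put $\beta_0:=\beta/r'=8\Lambda/\lambda_{\min}(D)$. For $x=(\theta,w)$, with $\theta\in\mathbb R^d$ and $w$ a stack, define
$$Gx:=\Big(\rho\theta+A^\top\langle w\rangle,\ \ \beta_0(Dw_i-A\theta)_i\Big).$$

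**Lemma 2.** *Under Assumption 2, there is $c>0$, depending only on $L$, such that*
$$|(I-\eta G)^jx|\le c\,(1-\mu\eta/2)^j|x|\qquad\text{for all }x,\ j\ge0,\ 0<\eta\le1/c.$$

The third is a geometric series, valid in any normed space.

**Lemma 3.** *Let $a^{k+1}=Pa^k+f^k$, where $P^j$ has operator norm at most $c\lambda^j$ for all $j\ge0$, and let $0\le\lambda<\sigma$. If $|f^k|\le B\sigma^k$ for $1\le k<K$, then*
$$|a^k|\le c\Big(\frac{B}{\sigma-\lambda}+\frac{|a^1|}\sigma\Big)\sigma^k\qquad\text{for }1\le k\le K.$$

## B. Proofs of the Lemmata

**Proof of Lemma 1.** Let $o$ be a common root, and let $Q$ be $R_1$ or $C_1^\top$. Since $Q$ has a positive diagonal, all entries in column $o$ of $Q^N$ are at least some $\delta>0$. For $a\in\mathbb R^N$, each entry of $Q^Na$ is therefore $\delta a_o$ plus $1-\delta$ times a weighted average of the entries of $a$. So the nested intervals $[\min Q^ja,\max Q^ja]$ shrink by a factor $1-\delta$ every $N$ steps. Thus $Q^j\to\mathbf 1\pi^\top$ for a probability vector $\pi$ with $\pi_o\ge\delta$.

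It follows that $\pi$ spans the left fixed vectors of $Q$, and that $(Q-\mathbf 1\pi^\top)^j=Q^j-\mathbf 1\pi^\top\to0$. Hence $Q-\mathbf 1\pi^\top$ has spectral radius below $1$. The two choices of $Q$ give $N\pi=\mathbf u$ and $N\pi=\mathbf v$, and $r'\ge u_ov_o/N>0$. ∎

**Proof of Lemma 2.** Use the coordinates $\theta$ and $y_i:=w_i-D^{-1}A\theta$, and the inner product $(\cdot,\cdot)_*$ with norm
$$\|x\|_*^2:=\theta^\top H\theta+Y,\qquad Y:=\tfrac1N\sum_iy_i^\top Dy_i .$$
The norms $\|\cdot\|_*$ and $|\cdot|$ are equivalent, and $G$ is bounded, with constants depending only on $L$.

In these coordinates $Gx$ has components $q:=H\theta+A^\top\langle y\rangle$ and $\beta_0Dy_i-D^{-1}Aq$. Therefore
$$\begin{aligned}(x,Gx)_*&=(H\theta-A^\top\langle y\rangle)^\top q+\tfrac{\beta_0}N\sum_i\|Dy_i\|^2\\&=\|H\theta\|^2-\|A^\top\langle y\rangle\|^2+\tfrac{\beta_0}N\sum_i\|Dy_i\|^2\\&\ge\mu\,\theta^\top H\theta-\Lambda Y+8\Lambda Y\ \ge\ \mu\|x\|_*^2 .\end{aligned}$$
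The first inequality uses $\|A^\top D^{-1/2}\|^2\le\Lambda$, the convexity bound $\langle y\rangle^\top D\langle y\rangle\le Y$, and $\beta_0D\succeq8\Lambda I$. For $\eta\le\mu/\|G\|_*^2$, expanding the square gives
$$\|(I-\eta G)x\|_*^2\le(1-\mu\eta)\|x\|_*^2\le(1-\mu\eta/2)^2\|x\|_*^2 .$$
Iterate and return to the norm $|\cdot|$. ∎

**Proof of Lemma 3.** Write $a^k=P^{k-1}a^1+\sum_{j=0}^{k-2}P^jf^{k-1-j}$ and use $\sum_{j\ge0}\lambda^j\sigma^{-1-j}=1/(\sigma-\lambda)$. ∎

## C. Proof of Theorem 1

Throughout, $c$ denotes constants depending only on $L$ and $\kappa$. Note that $\|\bar a\|\le\kappa|a|$, $|\mathbf vq|\le\kappa\|q\|$ and $1/\kappa\le r'\le\kappa^2$.

Condition (5) gives $\gamma\le c_0/(M+T)$. So for small $c_0$, Lemma 2 applies with $\eta=r'\gamma$, and $1-\sigma\le1/(2(M+T))$. Consequently
$$\sigma^{M+1}\ge\tfrac12,\qquad \sigma-(1-1/T)\ge\tfrac1{2T}.\tag{8}$$

Let $x^k:=(\bar\theta^k-\theta^*,w^k-w^*)$. The exact gradients at the averaged iterate $(\bar\theta^k,w^k)$ are
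$$q^k:=\rho\bar\theta^k+A^\top\langle w^k\rangle,\qquad h_i^k:=A\bar\theta^k-Dw_i^k-b_i .$$
They vanish at the saddle point, so $Gx^k=(q^k,-\beta_0h^k)$ and $|(q^k,h^k)|\le c|x^k|$. Fix a horizon $K$, and define the surrogate error and its weighted maximum by
$$\varepsilon^k=(\varepsilon_1^k,\varepsilon_2^k):=(\mathbf s^k-\mathbf vq^k,\ \mathbf d^k-h^k),\qquad E:=\max_{1\le k\le K}\sigma^{-k}|\varepsilon^k| .$$
For a sequence $a$, write $a\lesssim B$ if
$$|a^k|\le(cB+c')\sigma^k\qquad\text{for }1\le k\le K,$$
where $c'$ may depend on anything except $k$ and $K$.

**Step 1: the gap and the surrogates.** Averaging the primal update (4) with the weights $\mathbf u/N$ gives $\bar\theta^{k+1}=\bar\theta^k-\gamma\bar{\mathbf s}^k=\bar\theta^k-r'\gamma q^k-\gamma\bar\varepsilon_1^k$. With the dual update, this yields
$$x^{k+1}=(I-r'\gamma G)x^k+\gamma\,(-\bar\varepsilon_1^k,\ \beta\varepsilon_2^k).$$
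For $k\le K$, the last term has norm at most $c\gamma E\sigma^k$. Apply Lemmata 2 and 3, with $\sigma-\lambda=\mu r'\gamma/4\ge\gamma/c$, and then use $(\mathbf s,\mathbf d)=(\mathbf vq,h)+\varepsilon$. This gives
$$x\lesssim E,\qquad(\mathbf s,\mathbf d)\lesssim E.\tag{9}$$

**Step 2: the spread of recent iterates.** Let $\tilde\theta^k:=\theta^k-\mathbf 1\bar\theta^k$. By (4) and $\tilde R_1\mathbf 1=0$,
$$\tilde\theta^{k+1}=\tilde R_1\tilde\theta^k-\gamma\tilde R_2\mathbf s^k .$$
Lemma 3 with $\lambda=1-1/T$, together with (8) and (9), gives
$$\tilde\theta\lesssim\gamma TE.\tag{10}$$

Let $I_k:=\{t\ge1:\ k-M-1\le t\le k\}$. Iteration $t$ moves $(\bar\theta,w)$ by at most $c\gamma|(\mathbf s^t,\mathbf d^t)|$, so
$$\Delta^k:=\max_{t\in I_k}\big|(\theta^t-\mathbf 1\bar\theta^k,\ w^t-w^k)\big|\le\max_{t\in I_k}|\tilde\theta^t|+c\gamma\sum_{t\in I_k}|(\mathbf s^t,\mathbf d^t)| .$$
The window $I_k$ has at most $3M$ elements, and $\sigma^t\le2\sigma^k$ on it by (8). Hence
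$$\Delta\lesssim B:=\gamma(M+T)E.\tag{11}$$

**Step 3: the surrogate error.** For $k\ge M+2$, Assumption 1 places every $\tau_p^k$ and $\tau_p^{k-1}$ in $I_k$. So the gradients stored at times $k$ and $k-1$ were all evaluated within $\Delta^k$ of $(\mathbf 1\bar\theta^k,w^k)$. The gradients are $c$-Lipschitz, and only one of the $M$ terms in (2) changes per iteration. Thus
$$\|\langle\mathbf g^k\rangle-q^k\|+|\mathbf d^k-h^k|+M|\mathbf g^k-\mathbf g^{k-1}|\le c\Delta^k.\tag{12}$$
By (11), the left side is $\lesssim B$, since the indices $k\le M+1$ affect only $c'$.

Column stochasticity and (3) give $\langle\mathbf s^k\rangle=\langle\mathbf g^k\rangle$. Since $\tilde C_1\mathbf v=0$, the stack $\tilde{\mathbf s}^k:=\mathbf s^k-\mathbf v\langle\mathbf g^k\rangle$ then satisfies
$$\tilde{\mathbf s}^{k+1}=\tilde C_1\tilde{\mathbf s}^k+\tilde C_2(\mathbf g^{k+1}-\mathbf g^k).$$
Lemma 3, with (8) and (12), gives $\tilde{\mathbf s}\lesssim TB/M$. Finally,
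$$\varepsilon=\big(\tilde{\mathbf s}+\mathbf v(\langle\mathbf g\rangle-q),\ \mathbf d-h\big)\lesssim(1+T/M)B .$$
By the definitions of $E$ and $B$, this says
$$E\le c\,\gamma\,\frac{(M+T)^2}{M}\,E+c'.\tag{13}$$

**Conclusion.** Choose $c_0\le1/(2c)$, with $c$ as in (13). Since $E$ is finite, (5) and (13) give $E\le2c'$ for every $K$. Now (9) and (10) show that $|x^k|$ and $|\tilde\theta^k|$ are $\mathcal O(\sigma^k)$, which implies (6).

If $T=2N/e$, then $M+T\le(1+2/e)\max\{M,N\}$. With $c_1:=c_0/(1+2/e)^2$, every positive $\gamma\le c_1M/\max\{M^2,N^2\}$ therefore satisfies (5). Since $\mu r'\ge1/(L\kappa)$, (7) holds with $c_2:=c_1/(4L\kappa)$. ∎

## D. Proof of Proposition 1

The saddle point is $0$. Take $w^1=0$, and let $\Theta,S,W$ be the series $\sum_{k\ge1}z^{-k}a^k$ for $a=\theta,\mathbf s,w$. Put $m(z):=\frac1M\sum_{j=0}^{M-1}z^{-j}$. Wherever the series converge absolutely, (2)–(4) give
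$$(zI-R)\Theta+\gamma S=\theta^1,\quad (zI-R^\top)S=(z-1)m\,(\Theta+W/2),\quad (z-1)W=\beta\gamma m\,(\Theta/2-W).$$
If $\chi(z):=z-1+\beta\gamma m(z)$ is nonzero, eliminating $S$ and $W$ yields
$$F(z)\Theta=(zI-R^\top)\theta^1,\tag{14}$$
where
$$F(z):=(zI-R)^\top(zI-R)+\psi(z)I,\qquad \psi:=\gamma(z-1)m\Big(1+\frac{\beta\gamma m}{4\chi}\Big).$$

Suppose $F(z_0)$ is singular at a real $z_0$ that is not an eigenvalue of $R$. Choose $\theta^1$ so that (14) has no solution at $z_0$. If both errors in (6) were $\mathcal O(\sigma^k)$ with $\sigma<\min\{1,z_0^2\}$, all three series would converge absolutely at $z_0$; for $S$, use $\gamma\mathbf s^k=R\theta^k-\theta^{k+1}$. This is a contradiction. It thus suffices to find such a $z_0$ with $z_0^2\ge1-cM/N^3$. For real $z$, the matrix $F(z)$ is symmetric, so we look for a sign change in an eigenvalue.

*Case 1: $\gamma>324M/N^3$.* For $z\le-1$ we have $|m|\le1$ and, as $\beta\gamma\le1$, also $\chi\le-1$. So $F$ is continuous there and is positive definite for large $|z|$. Since $M$ is odd, $m(-1)=1/M$ and $\psi(-1)\le-\gamma/M$.

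Let $a$ equal $0$ on the leaders, $3$ and $-3$ on the first and second relays, and $-1$ on the followers. Then $\|a\|^2\ge N/2$, while $(I+R)a$ equals $\pm9/N$ on the relays and vanishes elsewhere. Hence
$$a^\top F(-1)a\le\frac{162}{N^2}-\frac{\gamma N}{2M}<0,$$
and $F$ is singular at some $z_0<-1$.

*Case 2: $\gamma\le324M/N^3$.* For large $N$ we have $2\beta\gamma<1/(2N)$. Since $M\le N$, it follows that $m(1-2\beta\gamma)\le2$, so $\chi(1-2\beta\gamma)\le0<\chi(1)$. Let $z_1$ be the largest zero of $\chi$ in $[1-2\beta\gamma,1)$.

Then $\psi(z)\to-\infty$ as $z\downarrow z_1$, whereas $F(1)=(I-R)^\top(I-R)$ has a positive eigenvalue. So $F$ is singular at some $z_0\in(z_1,1)$. This point lies in $(1-1/N,1)$, so it is not an eigenvalue of $R$, and $z_0^2\ge1-4\beta\gamma\ge1-cM/N^3$. ∎
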